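# On Killing Constraints of Convex Analytic Systems without a Growth Condition

Claude

*Autonomous unpublished manuscript*

A constraint is called killing if, for some values of the other right-hand sides, a change of its own right-hand side alters the feasibility of the system. Obuchowska identified these constraints for convex analytic functions that are affine along their directions of recession. We remove that hypothesis. An algorithm that takes at most \(n\) limits along directions of recession finds the killing constraints of every convex analytic system in \(n\) real variables. It remains exact when some variables are integer, provided that the constancy spaces of the functions are rational. Under the same assumptions we obtain a sharp bound on the size of irreducible infeasible sets, which refines the mixed-integer Helly number.

The algorithm runs in polynomial time on a class of composite systems with rational data, which includes convex polynomial systems and geometric programs. Without the rationality assumption, the problem is undecidable already for convex quadratic inequalities in integer variables.

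## 1. INTRODUCTION

We study the system

\[
f_i(x)\le b_i,\quad i\in I=\{1,\dots,m\},\qquad x\in G=\mathbb Z^p\times\mathbb R^{n-p},\tag{1.1}
\]

where \(0\le p\le n\) and the functions \(f_i:\mathbb R^n\to\mathbb R\) are convex. The functions are fixed, while the vector \(b\) varies.

Some constraints of (1.1) cannot contribute to infeasibility, whatever \(b\) is. The others form the set \(K\) of killing constraints. Obuchowska determined \(K\) for continuous quadratic systems in [13]. The main theorem of [14], Theorem 2.2 there, treats continuous convex analytic systems. Its Algorithm A repeatedly detects implicit equalities in a homogeneous linear system. The theorem needs a growth condition, numbered (2.2) in [14], which forces each \(f_i\) to be affine along its directions of recession. This excludes \(e^x\), \(\log(1+e^x)\) and \(\sqrt{1+x^2}-x\), and without the condition Algorithm A can give a wrong answer (Example 2.1).

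Integer variables were considered in [15, 16], and [16] gives a polynomial-time procedure for the killing constraints of a class of convex mixed-integer systems. To our knowledge it relies on a hypothesis of the same kind, although we could not consult its full text. For a rational convex polynomial over a rational polyhedron, the related question of boundedness is decided in polynomial time in [19].

In Section 2 we determine \(K\) with no growth condition (Theorem 2.1). For \(p\le1\) the theorem covers all convex analytic systems. For \(p\ge2\) it suffices that the constancy spaces be rational; the directions of recession may be irrational. The theorem is exact for every right-hand side and every subsystem, with no constraint qualification.

In Section 3 we bound, under the same assumptions, the size of irreducible infeasible sets. The bound \(n+1\) of [14, Theorem 3.4] is Helly's theorem, whose mixed-integer form is \(2^p(n-p+1)\) [2, 8]. Our bound is strictly smaller whenever the functions have a common nonzero direction of recession, and it is attained.

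In Section 4 we implement the algorithm by at most \(n+1\) linear programs for a class of composite systems with rational data. We also prove that no algorithm can find \(K\) for all integer convex quadratic systems with coefficients in \(\mathbb Z[\sqrt2,\sqrt3]\).

Two of our tools come from earlier work. Repeated projection along directions of recession was used by Abrams [1] for programs with unattained infima; see also [6]. The use of Dirichlet's theorem to find lattice points near a half-line is taken from [4, 10, 12]. Moreover, for faithfully convex functions and \(p=0\), the multiplier description of \(K\) in Corollary 2.1 can also be derived from Rockafellar's theorem on the absence of a duality gap [18].

## 2. THE KILLING CONSTRAINTS

We recall some facts from [17, Theorems 8.5–8.7]. For a convex \(h:\mathbb R^n\to\mathbb R\), the limit

\[
h^\infty(s)=\lim_{t\to\infty}h(x+ts)/t
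\]

does not depend on \(x\). The cone of recession \(0^+h=\{s\mid h^\infty(s)\le0\}\) is the recession cone of every nonempty level set of \(h\). If \(h\) is bounded above on one half-line with direction \(s\), then \(s\in0^+h\). If \(s\in 0^+h\), then \(h(x+ts)\) is nonincreasing in \(t\) for every \(x\). The constancy space of \(h\) is \(D(h)=0^+h\cap(-0^+h)\).

For \(A\subset I\), let \(S(A,b)\) be the subsystem of (1.1) with indices in \(A\), including the requirement \(x\in G\). Put \(D_A=\bigcap_{i\in A}D(f_i)\). An empty intersection means \(\mathbb R^n\). We use two conditions.

**(H)** If some \(f_i\) is constant on a half-line, then it is constant on the line containing that half-line.

**(R)** For every \(A\subset I\), the subspace \(D_A\) is spanned by \(G\cap D_A\).

Analytic functions satisfy (H) by the identity theorem. So do the faithfully convex functions

\[
f_i(x)=F_i(B_ix+c_i)+\langle a_i,x\rangle-d_i,\qquad F_i\ \text{strictly convex},
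\]

for which \(D(f_i)=\{s\mid B_is=0,\ \langle a_i,s\rangle=0\}\). Condition (H) also holds for nonsmooth functions such as norms.

Condition (R) holds automatically if \(p\le1\). For any \(p\), it holds if every \(D(f_i)\) is a rational subspace, for instance if all \(B_i\) and \(a_i\) are rational.

**Definition 2.1.** An index \(k\) belongs to the set \(K\) of killing constraints if there are vectors \(b,b'\in\mathbb R^m\), differing only in the \(k\)th coordinate, such that \(S(I,b)\) is feasible and \(S(I,b')\) is not.

For \(s\in0^+h\), put \(h^s(x)=\lim_{t\to\infty}h(x+ts)\).

**Lemma 2.1.** *Either \(h^s\equiv-\infty\), or \(h^s\) is a finite convex function with \(D(h^s)\supset D(h)+\mathbb Rs\). If \(h\) satisfies (H) and \(s\notin D(h)\), then \(h^s(x)<h(x)\) for every \(x\).*

*Proof.* As a decreasing limit of finite convex functions, \(h^s\) takes values in \([-\infty,\infty)\) and satisfies the convexity inequality. If \(h^s(x)=-\infty\), then for every \(y\),

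\[
h^s(y)\le\tfrac12h^s(x)+\tfrac12h^s(2y-x)=-\infty .
\]

Invariance under translation by \(D(h)+\mathbb Rs\) is immediate from the definition.

If \(h^s(x)=h(x)\), then \(h\) is constant on the half-line \(x+\mathbb R_+s\). By (H) it is constant on the whole line, so \(s\in D(h)\). ∎

**ALGORITHM C.**

**Step 1.** Set \(J:=I\) and \(g_i:=f_i\), \(i\in I\).

**Step 2.** Let \(C=\bigcap_{i\in J}0^+g_i\). If \(C\) is a subspace, stop and return \(J\) and \(L:=C\).

**Step 3.** Choose \(s\in C\) with \(-s\notin C\). Replace \(g_i\) by \(g_i^s\) for all \(i\in J\), and delete from \(J\) the indices with \(g_i\equiv-\infty\). Go to Step 2.

An execution of Step 3 will be called a reduction. Under the growth condition of [14], a reduction either leaves a function unchanged or deletes it, and choosing \(s\) in the relative interior of \(C\) gives Algorithm A. In general a third outcome is possible: a function is replaced by a smaller finite function. The new functions need not satisfy (H), and their constancy spaces need not satisfy (R).

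Let \(s_1,\dots,s_r\) be the directions chosen, and let \(g_{i,j}\) be the \(i\)th function after \(j\) reductions. A deleted function remains identically \(-\infty\). From now on \(J\), \(L\) and \(g_i=g_{i,r}\) denote the final objects. We put

\[
T=\{i\in J\mid g_i=f_i\}.
\]

**Lemma 2.2.** *The following statements hold.*

(a) *The algorithm stops with \(r\le\dim L\le n\), and \(s_1,\dots,s_r\in L\). Each \(g_i\) is invariant under translation by \(L\), and \(g_i\le f_i\).*

(b) *For every \(b\), the set \(Q(b)=\{y\in L^\perp\mid g_i(y)\le b_i,\ i\in J\}\) is compact.*

(c) *For every \(b\) and \(k\in J\), the function \(g_k\) is bounded below on \(\{y\in\mathbb R^n\mid g_i(y)\le b_i,\ i\in J\setminus\{k\}\}\).*

(d) *If \(i\in J\setminus T\) and \(f_i\) satisfies (H), then \(g_i<f_i\) everywhere.*

*Proof.* (a) The subspace \(C\cap(-C)\) is the common constancy space of the functions currently retained. It does not contain the chosen direction \(s\). By Lemma 2.1, after the reduction it contains both its previous value and \(s\). At termination it equals \(L\). No reduction increases a function.

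(b) If the closed convex set \(Q(b)\) is nonempty, its recession cone is \(L^\perp\cap L=\{0\}\). Hence it is bounded [17, Corollary 8.3.3 and Theorem 8.4].

(c) If a point \(y\) of the given set has \(g_k(y)\le b_k\), then its projection onto \(L^\perp\) lies in \(Q(b)\). The continuous function \(g_k\) is bounded on \(Q(b)\), and it is invariant under \(L\). At all other points of the given set, \(g_k>b_k\).

(d) The first reduction that changes the \(i\)th function is applied to \(f_i\) itself, along a direction outside \(D(f_i)\). By Lemma 2.1 it lowers the function at every point. ∎

The next lemma undoes the reductions without leaving \(G\).

**Lemma 2.3.** *Let \(D\supset L\) be a subspace spanned by \(G\cap D\). Suppose that \(y\in G\) and \(\beta\in\mathbb R^m\) satisfy \(g_i(y)<\beta_i\) for all \(i\in I\). Then some \(x\in y+(G\cap D)\) satisfies \(f_i(x)<\beta_i\) for all \(i\in I\).*

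*Proof.* For \(j=r,r-1,\dots,0\) we construct \(x_j\in y+(G\cap D)\) with \(g_{i,j}(x_j)<\beta_i\) for all \(i\). Take \(x_r=y\), and suppose that \(x_j\) has been found.

By the definition of a reduction, there is \(t_0\) with \(g_{i,j-1}(x_j+t_0s_j)<\beta_i\) for all \(i\). Each \(g_{i,j-1}\) is continuous or identically \(-\infty\), and is nonincreasing along \(s_j\). Hence there is \(\varepsilon>0\) such that

\[
g_{i,j-1}(x_j+ts_j+e)<\beta_i\qquad(i\in I,\ t\ge t_0,\ \|e\|<\varepsilon).
\]

Choose a basis of \(D\) contained in \(G\), and expand \(s_j\in D\) in this basis. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large \(t\) for which all coordinates of \(ts_j\) are as close to integers as we wish. Thus \(\|v-ts_j\|<\varepsilon\) for some \(t\ge t_0\) and \(v\in G\cap D\). Put \(x_{j-1}=x_j+v\).

The point \(x=x_0\) has the required properties. ∎

Let \(\pi\) be the projection onto the first \(p\) coordinates, and let \(W\) be the smallest rational subspace of \(\mathbb R^p\) containing \(\pi L\). Kronecker's theorem [5, Chapter III] says that \((\mathbb Z^p\cap W)+\pi L\) is dense in \(W\). Put

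\[
\widehat G=\pi^{-1}(\mathbb Z^p+W).
\]

This set is closed, contains \(G\), and is invariant under translation by \(L\). For \(p=0\) it is \(\mathbb R^n\).

**Theorem 2.1.** *Let the convex functions \(f_i\) satisfy (H) and (R). Then Algorithm C stops after at most \(n\) reductions with \(J=K\). Moreover, for every \(A\subset I\) and every \(b\), the following are equivalent:*

(i) *\(S(A,b)\) is feasible;*

(ii) *\(S(A\cap J,b)\) is feasible;*

(iii) *some \(y\in\widehat G\) satisfies*

\[
g_i(y)\le b_i\quad(i\in A\cap T),\qquad g_i(y)<b_i\quad(i\in A\cap(J\setminus T)).\tag{2.1}
\]

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 2.2(d).

Assume (iii), and let \(D=D_T\). Since \(f_i=g_i\) for \(i\in T\), we have \(L\subset D\). By (R), the subspace \(\pi D\) is spanned by integer vectors. Hence \(W\subset\pi D\). Fix a linear map \(\rho:\pi D\to D\) such that \(\pi\rho\) is the identity.

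We first move \(y\) into \(G\). By Kronecker's theorem we can write

\[
\pi y=z+\pi l+e,\qquad z\in\mathbb Z^p,\ l\in L,\ e\in W,
\]

with \(e\) arbitrarily small. The point \(y'=y-l-\rho e\) belongs to \(G\). For \(i\in T\) we have \(g_i(y')=g_i(y)\), because \(y'-y\in D\). For \(i\in J\setminus T\) we have \(g_i(y')=g_i(y-\rho e)\), which tends to \(g_i(y)\) as \(e\to0\). So \(y'\) satisfies (2.1) when \(e\) is small.

Put \(\beta_i=b_i\) for \(i\in A\setminus T\), and \(\beta_i=f_i(y')+1\) for the other indices. Then \(g_i(y')<\beta_i\) for all \(i\), since \(g_i\equiv-\infty\) for \(i\notin J\). Lemma 2.3 gives \(x\in G\) with \(x-y'\in D\) and \(f_i(x)<b_i\) for \(i\in A\setminus T\). For \(i\in A\cap T\),

\[
f_i(x)=f_i(y')=g_i(y')\le b_i .
\]

This proves (i).

Taking \(A=I\), we see that the feasibility of (1.1) does not depend on \(b_k\) for \(k\notin J\). Thus \(K\subset J\).

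Conversely, let \(k\in J\), and put \(b_i=f_i(0)\) for all \(i\), so that (1.1) is feasible. Since \(g_i\le f_i\), Lemma 2.2(c) shows that \(f_k\) is bounded below on the set defined by the other constraints. Lowering \(b_k\) below that bound makes the system infeasible. Hence \(k\in K\). ∎

The proof uses (H) only for \(i\in J\), and (R) only for the set \(T\subset J\).

**Corollary 2.1.** *Under (H) and (R), \(K\) is the largest support of a vector \(\lambda\ge0\) for which \(\sum_i\lambda_if_i\) is bounded below on \(G\).*

*Proof.* Let \(k\in J\). The problem of minimizing \(g_k\) subject to \(g_i\le g_i(0)+1\), \(i\in J\setminus\{k\}\), is strictly feasible and bounded below. By the Kuhn–Tucker theorem [17, Theorem 28.2], there are \(\mu_i\ge0\) such that \(g_k+\sum_{i\in J\setminus\{k\}}\mu_ig_i\) is bounded below on \(\mathbb R^n\). Adding over \(k\in J\) and using \(f_i\ge g_i\), we obtain a vector \(\lambda\) with support \(J\).

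Now suppose that \(\lambda\ge0\) and \(\lambda_k>0\) for some \(k\notin J\). Apply Lemma 2.3 with \(D=\mathbb R^n\), \(y=0\), \(\beta_i=f_i(0)+1\) for \(i\ne k\), and \(\beta_k\to-\infty\). It shows that \(\sum_i\lambda_if_i\) is unbounded below on \(G\). ∎

The next statement is the finiteness property of mixed-integer programming. It is known for rational polyhedra [11] and rational quasi-convex polynomials [3], and under interior point assumptions [10, 12]. Here no interior point is assumed.

**Corollary 2.2.** *Let (1.1) be feasible and satisfy (H) and (R), and let \(f_0:\mathbb R^n\to\mathbb R\) be any convex function. Then \(f_0\) is bounded below on the solution set of (1.1) if and only if it is bounded below on the continuous relaxation.*

*Proof.* Run Algorithm C on \(f_0,\dots,f_m\). If \(0\in J\), then \(f_0\) is bounded below on the relaxation by Lemma 2.2(c). If \(0\notin J\), the proof of Theorem 2.1 applies to the enlarged system. The constraint \(f_0\le b_0\) can then be added to (1.1), for any \(b_0\), without loss of feasibility. ∎

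**Corollary 2.3.** *Under (H) and (R), the set of vectors \(b\) for which (1.1) is feasible is closed if and only if \(T=K\).*

*Proof.* Let \(T=K\), and take a convergent sequence of feasible right-hand sides. The corresponding solutions of (2.1), with \(A=I\), can be taken in \(\widehat G\cap L^\perp\). By Lemma 2.2(b) they have a limit point. It solves (2.1) for the limiting right-hand side, since no inequality is strict.

Let \(T\ne K\). Let \(y^*\) minimize \(\sum_{i\in J}g_i\) over the nonempty compact set

\[
\{y\in\widehat G\cap L^\perp\mid g_i(y)\le g_i(0),\ i\in J\}.
\]

Choose \(b\) with \(b_i=g_i(y^*)\) for \(i\in J\). By Theorem 2.1, \(b+\varepsilon(1,\dots,1)\) is feasible for every \(\varepsilon>0\). A solution of (2.1) for \(b\) itself, projected onto \(L^\perp\), would lie in the same compact set and give a smaller sum. Hence \(b\) is infeasible. ∎

**Example 2.1.** Let \(n\ge2\), \(m=1\), and

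\[
f_1(x)=-x_n+\sum_{j=1}^{n-1}\exp(x_{j+1}^2-x_j).
\]

This analytic function is strictly convex and is bounded below on every half-line. Its matrix \(B_1\) has trivial kernel, so Algorithm A of [14] declares the constraint killing.

In Algorithm C, the first cone is \(\{s\mid s_1\ge0,\ s_2=\dots=s_n=0\}\), and the reduction removes the term \(j=1\). Each subsequent reduction removes the next term, until \(-x_n\) remains. The \(n\)th reduction deletes the constraint, so \(K=\emptyset\). In particular, \(n\) reductions may be necessary.

## 3. IRREDUCIBLE INFEASIBLE SETS

Fix \(b\). A set \(A\subset I\) is an irreducible infeasible set (IIS) if it is minimal among the sets for which \(S(A,b)\) is infeasible. A set \(N\subset I\) is an infeasibility set if it is minimal among the sets for which \(S(I\setminus N,b)\) is feasible.

**Theorem 3.1.** *Assume (H) and (R). As \(b\) ranges over \(\mathbb R^m\), the union of all irreducible infeasible sets is \(K\), and so is the union of all infeasibility sets.*

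*Proof.* By Theorem 2.1, the feasibility of a subsystem depends only on its intersection with \(K\). Minimality therefore forces sets of either kind to lie in \(K\).

If \(k\in K\), there is \(b\) such that \(S(I,b)\) is infeasible and \(S(I\setminus\{k\},b)\) is feasible. For this \(b\), every IIS contains \(k\), and \(\{k\}\) is an infeasibility set. ∎

We shall use the mixed-integer Helly theorem [2, 8]: a finite family of convex sets has a common point in \(\mathbb Z^k\times\mathbb R^l\) if every subfamily of at most \(2^k(l+1)\) members has one. Put

\[
p_*=p-\dim W,\qquad q_*=n-p_*-\dim L .
\]

**Theorem 3.2.** *Assume (H) and (R). For every \(b\), every IIS has at most*

\[
2^{p_*}(q_*+1)\tag{3.1}
\]

*elements. If \(L\ne\{0\}\), this number is less than \(2^p(n-p+1)\).*

*Moreover, for all \(n,p\) and every nonzero subspace \(L\subset\mathbb R^n\), there is a system of strictly convex analytic inequalities on which a run of Algorithm C returns \(L\), and which has an IIS of size (3.1).*

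*Proof.* Choose a basis of \(\mathbb Z^p\) whose last \(\dim W\) vectors span \(W\). Let \(z(x)\in\mathbb R^{p_*}\) consist of the first \(p_*\) coordinates of \(\pi x\) in this basis. Then \(\widehat G=\{x\mid z(x)\in\mathbb Z^{p_*}\}\), and \(z\) vanishes on \(L\). Complete \(z\) to a surjective linear map

\[
(z,\xi):\mathbb R^n\to\mathbb R^{p_*}\times\mathbb R^{q_*}
\]

with kernel \(L\).

Each inequality in (2.1) defines a convex set in the variables \((z,\xi)\). By Theorem 2.1, a subsystem is feasible exactly when the corresponding sets have a common point in \(\mathbb Z^{p_*}\times\mathbb R^{q_*}\). The Helly theorem gives (3.1). If \(L\neq\{0\}\), then

\[
q_*+1<n-p+1+\dim W\le2^{\dim W}(n-p+1),
\]

which proves the comparison.

For sharpness, let \(L\ne\{0\}\) be given and define \(z,\xi\) as above. Put \(\xi_0=-\sum_{j=1}^{q_*}\xi_j\). For \(v\in\{0,1\}^{p_*}\) and \(0\le j\le q_*\), let

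\[
\delta_v(z)=\sum_{k:\,v_k=0}z_k+\sum_{k:\,v_k=1}(1-z_k),\qquad \alpha_{v,j}=\xi_j-\delta_v(z).
\]

Fix a nonzero \(s\in L\) and a basis \(\psi_1,\dots,\psi_n\) of linear forms with \(\psi_k(s)<0\). The functions

\[
f_{v,j}=\alpha_{v,j}+\sum_{k=1}^n e^{\psi_k}
\]

are strictly convex and analytic, so (H) and (R) hold. The reduction along \(s\) turns \(f_{v,j}\) into \(\alpha_{v,j}\). The linear parts of the \(\alpha_{v,j}\) sum to zero and have common kernel \(L\). Hence the algorithm stops with this \(L\), with all indices retained, and with \(T=\emptyset\).

Take \(b=0\). By Theorem 2.1, it remains to show that the inequalities \(\xi_j<\delta_v(z)\) form an IIS over \(\mathbb Z^{p_*}\times\mathbb R^{q_*}\).

For every integer \(z\), some \(v\) has \(\delta_v(z)\le0\). The inequalities with this \(v\) contradict \(\sum_{j=0}^{q_*}\xi_j=0\), so the system is infeasible. If the inequality \((v,j)\) is omitted, take \(z=v\), \(\xi_j=q_*\varepsilon\), and \(\xi_{j'}=-\varepsilon\) for \(j'\ne j\). Then \(\delta_v(z)=0\) and \(\delta_{v'}(z)\ge1\) for \(v'\ne v\). All remaining inequalities hold for small \(\varepsilon>0\). ∎

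**Example 3.1.** Over \(G=\mathbb Z^2\), let

\[
f_1=\sqrt{1+2y^2}-x,\qquad f_2=\sqrt{1+2x^2}-2y,\qquad f_3=-y .
\]

The constancy spaces are rational. The common cone of recession is the ray through \((\sqrt2,1)\), which contains no nonzero lattice point. One reduction gives

\[
g_1=\sqrt2\,y-x,\qquad g_2=-\sqrt2\,g_1,\qquad g_3\equiv-\infty .
\]

Thus \(K=\{1,2\}\), \(T=\emptyset\) and \(\widehat G=\mathbb R^2\). The system has an integer solution if and only if \(\sqrt2\,b_1+b_2>0\). The bound (3.1) equals 2, whereas the Helly number of \(\mathbb Z^2\) is 4.

Deleting the two 1's under the square roots destroys (H) but preserves (R). Replacing \(f_1,f_2\) by \(g_1,g_2\) destroys (R) but preserves (H). In both cases the algorithm still returns \(\{1,2\}\). However, \(b_1=b_2=0\) now leaves only the origin, so the third constraint is killing. Neither condition can therefore be omitted from Theorem 2.1.

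## 4. COMPLEXITY OF DETECTING THE KILLING CONSTRAINTS

For arbitrary functions, Algorithm C presupposes that cones of recession and limits can be computed. We now describe a class for which linear programming suffices.

**Definition 4.1.** A composite system is given by a finite list of functions, called nodes, among which the \(f_i\) are designated. Each node has one of the following forms, where \(u,v\) are earlier nodes:

(a) a convex polynomial whose nonconstant coefficients are rational;

(b) \(\lambda u+\mu v\), with positive rational \(\lambda,\mu\);

(c) \(\log(e^u+e^v)\);

(d) \(\varphi(u)\), where \(\varphi:\mathbb R\to\mathbb R\) is nonconstant, convex and analytic, and either \(\varphi\) is nondecreasing or \(u\) is an affine node of type (a).

In (d), each of the slopes \(\alpha=\varphi'(-\infty)\) and \(\beta=\varphi'(+\infty)\) must be rational or infinite. For finite slopes, the limits

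\[
\gamma_-=\lim_{\tau\to-\infty}(\varphi(\tau)-\alpha\tau),\qquad \gamma_+=\lim_{\tau\to+\infty}(\varphi(\tau)-\beta\tau)
\]

exist in \([-\infty,\infty)\). The input describes \(\varphi\) only by \(\alpha\), \(\beta\), and whether \(\gamma_-\) and \(\gamma_+\) are finite. Polynomials are given by their monomials. Their convexity is assumed rather than tested, and their constant terms are not needed.

All nodes are convex and analytic. Admissible functions \(\varphi\) include \(e^\tau\), \(\log(1+e^\tau)\), \(\log\cosh\tau\) and \(\sqrt{1+\tau^2}\). The class contains Example 2.1 and all geometric programs with rational exponents, written in logarithmic variables.

**Theorem 4.1.** *Every composite system satisfies (H) and (R), for every \(p\). Its set \(K\) can be found in time polynomial in the length of the input, by solving at most \(n+1\) linear programs.*

*Proof.* We show how to carry out Steps 2 and 3. At each iteration we discard the nodes on which no retained function depends.

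*The cone of recession.* Write \(\sigma_u=u^\infty(s)\). A convex polynomial of one variable is either affine or grows superlinearly in both directions. So a node \(u\) of type (a) has \(\sigma_u=\langle\nabla u(0),s\rangle\) if

\[
\langle\nabla u(x)-\nabla u(0),s\rangle=0\quad\text{for all }x,\tag{4.1}
\]

and \(\sigma_u=+\infty\) otherwise. Comparing coefficients turns (4.1) into rational linear equations in \(s\).

For nodes of types (b), (c), (d), the recession values are respectively

\[
\lambda\sigma_u+\mu\sigma_v,\qquad\max\{\sigma_u,\sigma_v\},\qquad\varphi^\infty(\sigma_u).\tag{4.2}
\]

Here \(\varphi^\infty(\sigma)\) equals \(\beta\sigma\) for \(\sigma>0\), equals \(0\) for \(\sigma=0\), and equals \(\alpha\sigma\) for \(\sigma<0\). These formulas follow by dividing by \(t\) and passing to the limit. In each of them an input \(+\infty\) gives the value \(+\infty\). For type (d) this is because \(\sigma_u=+\infty\) requires \(\varphi\) to be nondecreasing, and then \(\beta>0\).

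Introduce a real variable \(r_u\) for each node, and impose the following constraints:

- for type (a), the equations (4.1) and \(r_u=\langle\nabla u(0),s\rangle\);
- for the other types, that the variable of the node be at least the expression (4.2), evaluated at the variables of its inputs;
- for each retained function, that its variable be nonpositive.

They define a rational polyhedral cone \(P\) with a description of polynomial size. If \(s\in C\), all \(\sigma_u\) are finite, and \(r_u=\sigma_u\) gives a point of \(P\). Conversely, every point of \(P\) satisfies \(r_u\ge\sigma_u\), by induction on the list. Indeed, the expressions (4.2) are nondecreasing in their inputs, except possibly for an input of type (a), where \(r_u=\sigma_u\). Hence \(C\) is the projection of \(P\) onto the variables \(s\).

Applied to a single \(f_i\), this shows that \(0^+f_i\) is a rational polyhedral cone. So \(D(f_i)\) is rational and (R) holds. Condition (H) follows from analyticity.

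*The direction.* Write \(P=\{y\mid My\le0\}\). As in [7], solve

\[
\max\Big\{\sum_jw_j\ \Big|\ My+w\le0,\ 0\le w_j\le1\Big\}.
\]

An optimal \(y\) satisfies strictly every inequality that is not an implicit equality, so it lies in the relative interior of \(P\). Its component \(s\) lies in the relative interior of \(C\) [17, Theorem 6.6]. Consequently \(C\) is a subspace if and only if \(-s\in C\). This is tested by evaluating the recession values at \(-s\). If \(-s\notin C\), we use \(s\) in Step 3.

*The reduction.* For each node put

\[
\bar u(x)=\lim_{t\to\infty}\,[u(x+ts)-t\sigma_u].
\]

By Lemma 2.1, applied after subtracting a linear function, \(\bar u\) is finite everywhere or identically \(-\infty\). A retained function with node \(u\) is replaced by \(\bar u\) if \(\sigma_u=0\), and is deleted if \(\sigma_u<0\). The limits are as follows.

- A node of type (a) is unchanged.
- A node of type (b) becomes \(\lambda\bar u+\mu\bar v\).
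- A node of type (c) becomes \(\bar u\) if \(\sigma_u>\sigma_v\), and \(\bar v\) if \(\sigma_u<\sigma_v\). If \(\sigma_u=\sigma_v\), it becomes \(\log(e^{\bar u}+e^{\bar v})\).
- A node of type (d) becomes \(\gamma_++\beta\bar u\) if \(\sigma_u>0\), and \(\gamma_-+\alpha\bar u\) if \(\sigma_u<0\). If \(\sigma_u=0\), it becomes \(\varphi(\bar u)\).

We use the conventions \(e^{-\infty}=0\) and \(0\cdot(-\infty)=0\). Also, \(\varphi(-\infty)\) is \(\gamma_-\) if \(\alpha=0\), and \(-\infty\) if \(\alpha>0\). The first rule for type (d) follows from

\[
\varphi(u)-t\beta\sigma_u=[\varphi(u)-\beta u]+\beta[u-t\sigma_u],
\]

with \(u\) evaluated at \(x+ts\), and the second follows in the same way. The slope used in either rule is finite, because the node has a finite recession value. A negative slope occurs only when \(u\) is an affine node of type (a), and then \(\bar u=u\) is finite.

Thus each node keeps its form, or becomes a constant, a nonconstant affine function of one input, or \(-\infty\). In the third case it is a node of type (d) whose slope is 1 or one of its previous slopes. A node that remains finite no longer refers to any input that became \(-\infty\). The input data determine which case occurs. So the reduced system is again composite, and no rational data other than 0 and 1 are introduced.

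All the linear programs therefore have size polynomial in the original input. The numbers \(\sigma_u\) also have polynomial length. Their magnitudes are at most exponential, and the product of the denominators in the input and in \(s\) is a common denominator. By Theorem 2.1, at most \(n+1\) linear programs are solved, and the output is \(K\). ∎

Combined with the proof of Corollary 2.2, this decides in polynomial time whether a mixed-integer program with composite objective and constraints, known to be feasible, is bounded.

We finally show that, without (R), no other algorithm can take the place of Algorithm C. By contrast, for any one algebraic right-hand side, the feasibility of the systems below is decidable [9].

**Theorem 4.2.** *There is no algorithm that decides whether a given constraint is killing, for systems over \(G=\mathbb Z^n\) defined by convex polynomials of degree at most two with coefficients in \(\mathbb Z[\sqrt2,\sqrt3]\).*

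*Proof.* By Matiyasevich's theorem [20], the solvability of polynomial equations in integers is undecidable. After a variable is introduced for each product, the same holds for systems

\[
\ell_{j1}(z)\,\ell_{j2}(z)=\ell_{j3}(z),\qquad j=1,\dots,N,\quad z\in\mathbb Z^d,\tag{4.3}
\]

where the \(\ell_{jk}\) are affine with integer coefficients. Put

\[
P_j(z)=(1,\ell_{j1}(z)),\qquad Q_j(z)=2(\ell_{j2}(z),\ell_{j3}(z)).
\]

Let \(\Sigma_j(z)\) be the segment joining \(\sqrt3P_j(z)\) and \(\sqrt3Q_j(z)\), and let \(\Lambda=\mathbb Z[\sqrt2]^2\).

We claim that, for integer \(z\), the segment \(\Sigma_j(z)\) meets \(\Lambda\) if and only if the \(j\)th equation of (4.3) holds.

If the equation holds, then \(Q_j=2\ell_{j2}P_j\) and \(2\ell_{j2}\ne1\). The segment consists of the points \(\theta P_j\), with \(\theta\) in an interval of positive length. That interval meets the dense set \(\mathbb Z[\sqrt2]\), so the segment meets \(\Lambda\).

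If the equation fails, then \(P_j,Q_j\) form a basis of \(\mathbb Q^2\). In this basis, the coordinates of a point of \(\Lambda\) lie in \(\mathbb Q(\sqrt2)\). The coordinates of a point of \(\Sigma_j(z)\) sum to \(\sqrt3\notin\mathbb Q(\sqrt2)\). This proves the claim.

Now take integer variables \(z\in\mathbb Z^d\) and \(x_j,y_j\in\mathbb Z^2\), and write \(u_j=x_j+\sqrt2\,y_j\). The constraint functions are

\[
\pm z_k\quad(k\le d),\qquad \|u_j-\sqrt3P_j(z)\|^2,\quad\|u_j-\sqrt3Q_j(z)\|^2\quad(j\le N),
\]

together with \(f_0=\sum_j(y_j)_1\). We show that \(0\in K\) if and only if (4.3) is solvable.

Suppose that \(z\) solves (4.3). Choose \(u_j\in\Sigma_j(z)\cap\Lambda\) for every \(j\), and let \(b\) be the vector of the values of the functions at the resulting point. The constraints on \(\pm z_k\) fix \(z\). The two constraints with index \(j\) then define discs whose radii add up to the distance between their centres, so they fix \(u_j\). Since \(\sqrt2\) is irrational, they fix \(x_j\) and \(y_j\). Lowering \(b_0\) therefore destroys feasibility, and \(0\in K\).

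Suppose that (4.3) has no solution. Take any \(b\), and any integer point satisfying the constraints other than \(f_0\le b_0\). By the claim, \(u_j\notin\Sigma_j(z)\) for some \(j\). The point of \(\Sigma_j(z)\) nearest to \(u_j\) is strictly closer than \(u_j\) to both endpoints. Hence the two discs with index \(j\) contain a common open square.

For every \(M\), the numbers \(x+\sqrt2\,y\) with \(x,y\in\mathbb Z\) and \(y\le-M\) are dense in \(\mathbb R\). The square therefore contains points of \(\Lambda\) with \((y_j)_1\) arbitrarily negative. Changing only \(x_j\) and \(y_j\), we can satisfy \(f_0\le b_0\) as well. Thus feasibility never depends on \(b_0\), and \(0\notin K\). ∎

## 5. CONCLUSIONS

The killing constraints of a convex analytic system can be identified with no growth condition, provided that the functions are replaced by their limits along directions of recession. The result holds for all continuous systems, and for mixed-integer systems that satisfy (R). In these cases it gives an exact reduced form of every subsystem and a sharp bound on the size of irreducible infeasible sets. For composite systems the computation takes polynomial time. Some restriction such as (R) is unavoidable, since otherwise the problem is undecidable even for convex quadratic functions.
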